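# An Optimal O(1/ε) Bregman Extra-Gradient Algorithm for Operators That Are Pseudomonotone with Lipschitz Derivative near the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a solvable variational inequality on a closed convex subset $C$ of a smooth, 2-uniformly convex Banach space. The operator is assumed to be pseudomonotone on a uniform neighbourhood of $C$. If it has a Lipschitz derivative there, a self-adaptive Bregman extra-gradient algorithm finds a point with residual at most $\varepsilon$ after $O(1/\varepsilon)$ evaluations of the operator. This order is optimal for deterministic methods, even for affine monotone operators in Hilbert space, while the usual extra-gradient bound is $O(1/\varepsilon^2)$. The algorithm uses no derivatives and no constants of the operator, and it solves convex subproblems over $C$ and its intersections with balls. Two lower bounds for deterministic methods show that neither main hypothesis can be dropped. Lipschitz pseudomonotone operators require $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ evaluations. Operators with Lipschitz derivative that only satisfy the Minty condition require $\Omega(\varepsilon^{-4/3})$. The upper bound also applies to smooth pseudomonotone equilibrium problems that are convex in the second variable.

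**Keywords:** equilibrium problem; pseudomonotone operator; extra-gradient method; Bregman distance; oracle complexity

**MSC:** 47H05; 47J20; 65K15; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. The equilibrium problem [1] for a bifunction $g$ with $g(x,x)=0$ is

$$\text{find } x^*\in C \text{ with } g(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$

For $g(x,y)=\langle Ax,y-x\rangle$, where $A$ takes values in $X^*$, it becomes the variational inequality

$$\text{find } x^*\in C \text{ with } \langle Ax^*,y-x^*\rangle\ge 0\quad\text{for all } y\in C. \tag{2}$$

The bifunction $g$ is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. The operator $A$ is pseudomonotone if its bifunction is. We call $y\in C$ an *$\varepsilon$-solution* of (2) if some $w\in Ay+N_C(y)$ has $\|w\|\le\varepsilon$, where $N_C$ is the normal cone. For $C=X$ this means $\|Ay\|\le\varepsilon$.

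Pseudomonotone problems are usually solved by variants of Korpelevich's extra-gradient method [2]. Eskandani, Raeisi and Rassias [3] studied its Bregman form

$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(x_n,y)+D_f(y,x_n)\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(y_n,y)+D_f(y,x_n)\}.$$

Lotfikar, Eskandani, Kim and Rassias [4], following Yang and Liu [5], combined a subgradient version of these steps with an anchor point and a self-adaptive step size.

The estimates in these papers use pseudomonotonicity only through the inequality $g(y,x^*)\le0$. For (2) this is the *Minty condition*

$$\langle Ay,y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{3}$$

For Lipschitz operators, (3) gives an $\varepsilon$-solution after $O(\varepsilon^{-2})$ evaluations of $A$; see Dang and Lan [6]. If $A'$ is Lipschitz, Lin and Jordan [7] obtain $O(\varepsilon^{-1})$ iterations under (3), but each iteration uses the whole derivative and solves an auxiliary variational inequality.

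For *monotone* Lipschitz operators in Hilbert space, anchoring reduces the number of evaluations to $O(\varepsilon^{-1})$ [8–10], and this is optimal [11,12]. The recent optimal higher-order methods [13,14] also assume monotonicity. For general pseudomonotone operators, however smooth, we know of no earlier dimension-free bound on evaluations better than $O(\varepsilon^{-2})$.

We ask whether pseudomonotone problems are really harder than monotone ones, and whether pseudomonotonicity is worth more than (3). The answers depend on smoothness.

| Hypothesis on $A$ | Upper bound | Lower bound |
|---|---|---|
| pseudomonotone, $A'$ Lipschitz | $O(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ (known) |
| pseudomonotone, $A'$ Hölder of order $\nu$ | $O(\varepsilon^{-2/(1+\nu)})$ | $\Omega(\varepsilon^{-1})$ (known) |
| pseudomonotone, $A$ Lipschitz | $O(\varepsilon^{-2})$ (known) | $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ |
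| only (3), $A$ and $A'$ Lipschitz | $O(\varepsilon^{-2})$ (known) | $\Omega(\varepsilon^{-4/3})$ |

Our upper bounds are for solvable problems in smooth 2-uniformly convex spaces. The hypotheses on $A$ are imposed on a uniform neighbourhood of $C$. The lower bounds are for deterministic methods in an infinite-dimensional Hilbert space.

The main obstacle is that pseudomonotonicity does not survive regularization. In fact, an operator all of whose translates $A+v$ are quasimonotone is already monotone (see [15]). Our key estimate, Lemma 5, shows that small translates of a smooth pseudomonotone operator are *almost* pseudomonotone on a ball whose radius grows with $\|A'\|$. A large derivative makes extra-gradient steps short, but it enlarges this ball by just enough to compensate. Pointwise derivative criteria for pseudomonotonicity are classical [16]; our estimate compares distant points.

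The other ingredients are known:

- Recursive regularization is due to Allen-Zhu [17]; see also [18,19].
- Cutting with an approximate local solution follows Solodov and Svaiter [20], and ball-constrained subproblems are used in [21].
- The lower bounds use the resisting oracle of [11,22]. Example 3 adapts the chain construction of [22].

Section 2 fixes the assumptions, and Section 3 contains the algorithm and its analysis. Section 4 treats equilibrium problems. Section 5 gives the examples behind the lower bounds.

## 2. Materials and Methods

Throughout, $X$ is smooth and 2-uniformly convex. By [23], there is $\kappa\ge1$ such that $f=\frac\kappa2\|\cdot\|^2$ satisfies

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|y-x\|^2,\qquad \|\nabla f(x)\|=\kappa\|x\|. \tag{4}$$

The map $\nabla f$ is norm-to-weak* continuous. One may take $\kappa=1$ in a Hilbert space and $\kappa=1/(p-1)$ in $L^p$, $1<p\le2$.

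For $p\in X$ put $D^p(y,x)=D_f(y-p,x-p)$, so that $D^p(y,p)=\frac\kappa2\|y-p\|^2$. Closed balls are written $B(x,s)$. The letter $K$ denotes constants that depend only on $\kappa$.

We use three standard facts.

**Lemma 1** (see [3,4]). *Let $E\subset X$ be nonempty, closed and convex, let $h:X\to\mathbb R$ be continuous and convex, and let $p,z\in X$. Then $h+D^p(\cdot,z)$ has a unique minimizer $y$ on $E$, and*
$$h(y)-h(u)\le D^p(u,z)-D^p(u,y)-D^p(y,z)\qquad(u\in E).$$

**Lemma 2** ([24]). *Let $Z\subset X$ be the convex hull of finitely many points, and let $G:Z\to X^*$ be norm-to-weak\* continuous. Then some $u\in Z$ satisfies $\langle Gu,y-u\rangle\ge0$ for all $y\in Z$.*

**Lemma 3** (sum rule, see [25]). *Let $x\in C$, $\ell>0$ and $y\in E=C\cap B(x,\ell)$. Every $\xi\in N_E(y)$ can be written as $\xi_C+\xi_B$ with $\xi_C\in N_C(y)$ and $\xi_B\in N_{B(x,\ell)}(y)$. Moreover, $\langle\xi_B,y-x\rangle=\ell\|\xi_B\|$.*

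Fix $\varepsilon>0$ and $d\in(0,\infty]$, and let $U=\{x:\operatorname{dist}(x,C)<d\}$. We impose the following conditions on $A:U\to X^*$.

**A1.** $A$ is quasimonotone on $U$: if $\langle Ax,y-x\rangle>0$, then $\langle Ay,y-x\rangle\ge0$.

**A2.** Some $x^*\in C$ satisfies (3).

**A3.** There are a finite $r\in(0,d]$ and bounded linear maps $T_x:X\to X^*$, $x\in C$, such that
$$\|Ay-Az-T_x(y-z)\|\le\frac\varepsilon r\Big(1+\frac sr\Big)\|y-z\|\qquad\text{for all } s>0,\ y,z\in U\cap B(x,s).$$

**Remark 1.** If $A$ is pseudomonotone on $U$ and (2) has a solution, then A1 and A2 hold. Condition A3 says that $A$ is affine up to an error of order $\varepsilon$ on balls of radius $r$. It implies that $A$ is continuous, and it holds in the following cases.

(a) If $A$ is $M$-Lipschitz, take $T_x=0$ and $r=\min\{d,\varepsilon/M\}$.

(b) If $\|A'(x)-A'(y)\|\le M\|x-y\|^\nu$ on $U$, with $0<\nu\le1$, take $T_x=A'(x)$ and $r=\min\{d,(\varepsilon/M)^{1/(1+\nu)}\}$. This follows from the mean value inequality, since $Ms^\nu\le Mr^\nu(1+s/r)$.

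The analysis is governed by the radius

$$\rho(x)=\min\Big\{d,\ r+\frac{r^2\|T_x\|}{\varepsilon}\Big\}\ \ge r\qquad(x\in C).$$

## 3. Main Results

Conditions A1–A3 are assumed throughout this section. The method has an outer loop and a local procedure. Neither uses $r$, $d$ or $T_x$, and $A$ is evaluated only at points of $C$.

---

**Algorithm 1** (outer loop)

Choose $x_0\in C$ and $\ell_0>0$, and set $n=0$.

**Step 1.** Apply Algorithm 2 to $(x_n,\ell_n)$. It returns $y_n\in C$ and $w_n\in Ay_n+N_C(y_n)$. If $\|w_n\|\le\varepsilon$, stop and output $y_n$.

**Step 2.** If $\langle w_n,x_n-y_n\rangle\ge\frac12\ell_n\|w_n\|$, call the iteration *serious* and put
$$x_{n+1}=\operatorname*{argmin}_{u\in C}\Big\{\frac{\ell_n}{2\|w_n\|}\langle w_n,u\rangle+D^{x_0}(u,x_n)\Big\},\qquad \ell_{n+1}=2\ell_n.$$
Otherwise call it *null* and put $x_{n+1}=x_n$ and $\ell_{n+1}=\ell_n/2$. Increase $n$ by one and return to Step 1.

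---

**Algorithm 2** (local procedure, with input $x\in C$ and $\ell>0$)

Put $E=C\cap B(x,\ell)$, $\eta=\varepsilon/(44\kappa^2)$ and $p_0=x$. Stage $j=0,1,\dots$ uses
$$a_j=8^{-j}\ell,\qquad \mu_j=4^j\eta/\ell,\qquad \Phi_j(u)=\sum_{i=0}^j\mu_if(u-p_i).$$
It starts with $z=p_j$ and $\lambda=1/\mu_j$.

**Step 1.** Compute
$$y=\operatorname*{argmin}_{u\in E}\{\lambda\langle Az,u\rangle+\lambda\Phi_j(u)+D^{p_j}(u,z)\}.$$
If $\lambda\|Ay-Az\|\le\frac12\|y-z\|$, accept $(\lambda,y)$. Otherwise halve $\lambda$ and repeat this step.

**Step 2.** If this is the first accepted pair of the stage and $a_j\le\lambda\eta$, put
$$\xi=-Ap_j-\nabla\Phi_j(y)-\lambda^{-1}\nabla f(y-p_j).$$
Split $\xi=\xi_C+\xi_B$ as in Lemma 3, and return $y$ and $w=Ay+\xi_C$.

**Step 3.** Compute
$$z^+=\operatorname*{argmin}_{u\in E}\{\lambda\langle Ay,u\rangle+\lambda\Phi_j(u)+D^{p_j}(u,z)\}.$$
If the step sizes accepted in this stage sum to less than $2^9\kappa/\mu_j$, set $z=z^+$ and go to Step 1. Otherwise let $p_{j+1}$ be the mean of the points accepted in this stage, weighted by their step sizes, and start stage $j+1$.

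---

In Step 2, the inclusion $\xi\in N_E(y)$ is the optimality condition for $y$, and $\xi_B$ comes from the multiplier of the ball constraint. In a Hilbert space, every subproblem is a projection onto $E$ or $C$. Note also that

$$\mu_ja_j=2^{-j}\eta. \tag{5}$$

We begin with three lemmas about the operator.

**Lemma 4.** *Let $x,y\in C$ and $t=\|y-x\|$. Then $\|T_x-T_y\|\le\frac\varepsilon r(2+\frac tr)$ and $\rho(y)\le3\rho(x)+t$.*

**Proof of Lemma 4.** Apply A3 to the pair $y+h,\ y$ twice: with centre $x$ and $s=t+\|h\|$, and with centre $y$ and $s=\|h\|$. Subtract, divide by $\|h\|$, and let $h\to0$ along rays. This gives the first bound. It follows that $\rho(y)\le\rho(x)+2r+t$, and $r\le\rho(x)$. □

The next lemma is the central estimate.

**Lemma 5.** *Let $x,y\in C$ and $t=\|y-x\|\le\rho(x)/1000$. If $|\langle Ax,y-x\rangle|\le\varepsilon t$, then*
$$\langle Ay-Ax,y-x\rangle\ge-160\,\varepsilon t\,\big(t/\rho(x)\big)^{1/3}.$$

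**Proof of Lemma 5.** Replacing $A$ by $\varepsilon^{-1}A(r\,\cdot)$, we may assume $\varepsilon=r=1$. Assume $t>0$, and put
$$\Lambda=\|T_x\|,\qquad k=(t/\rho(x))^{1/3}\le\tfrac1{10}.$$
Then $t\le k^3(1+\Lambda)$. By A3, $A$ is $(\Lambda+1+s)$-Lipschitz on $U\cap B(x,s)$.

If $k\Lambda\le1$, then $t\le2k^2$ and $\|Ay-Ax\|\le(k^{-1}+2)2k^2\le3k$, which suffices. From now on assume $k\Lambda>1$. Then $t\le2k^3\Lambda$.

*Moving the segment.* Let $\sigma=1$ if $\langle Ax,y-x\rangle>0$, and $\sigma=-1$ otherwise. Choose unit vectors $p,q\in X$ with
$$\sigma\langle T_xp,q\rangle\le-\Lambda/2.$$
Put $\tau=t/k=k^2\rho(x)$. For $|s|\le\tau$ define
$$x_s=x+sp,\qquad y_s=y+s(p+kq),\qquad h_s=y_s-x_s=y-x+ksq.$$
The points $x_s,y_s$ lie in $U$ because $2\tau<d$. Also $\|h_s\|\le2t$. By A3,

$$\|Ax_s-Ax-sT_xp\|\le|s|+s^2,\qquad \|Ay_s-Ay-sT_y(p+kq)\|\le2|s|+4s^2. \tag{6}$$

Set
$$\phi(s)=\langle Ax_s,h_s\rangle,\qquad \Delta(s)=\langle Ay_s-Ax_s,h_s\rangle.$$
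We must show that $\Delta(0)\ge-160kt$.

Let $\Gamma$ be the boundary of $\{\phi>0\}$ relative to $[-\tau,\tau]$. For $s\in\Gamma$ we have $\phi(s)=0$, and $\langle Ay_s,h_s\rangle\ge0$ by A1 and continuity. Hence

$$\Delta(s)\ge0\qquad(s\in\Gamma). \tag{7}$$

We may therefore assume $0\notin\Gamma$. Let $s_-<0<s_+$ be the points of $\Gamma\cup\{-\tau,\tau\}$ nearest to $0$ on either side. Then $\sigma\phi(s_\pm)\ge0$. Let $S$ be the random variable with values $s_-,s_+$ and mean zero, and put $m=(\mathbb ES^2)^{1/2}$.

*The variance is small.* Expand $\phi(S)$ by (6). The terms linear in $S$ have mean zero, so
$$0\le\sigma\,\mathbb E\phi(S)\le t-\tfrac12k\Lambda m^2+2t(m+m^2)\le2t+3tm^2-\tfrac12k\Lambda m^2 .$$
Since $3t\le6k^3\Lambda\le k\Lambda/4$, we obtain

$$k\Lambda m^2\le8t,\qquad m\le4k. \tag{8}$$

*Upper bound for $\mathbb E\Delta(S)$.* By Lemma 4 and $k\Lambda>1$,
$$\|T_y(p+kq)-T_xp\|\le2(2+t)+k\Lambda\le6k\Lambda .$$
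Expand $\Delta(S)$ by (6). The linear terms again have mean zero, and (8) gives
$$\mathbb E\Delta(S)\le\Delta(0)+6k^2\Lambda m^2+2t(3m+5m^2)\le\Delta(0)+88kt .$$

*Lower bound for $\mathbb E\Delta(S)$.* The points $x_s,y_s$ lie in $U\cap B(x,\tau+2t)$, where $A$ is $2\Lambda$-Lipschitz. Thus $\Delta(s)\ge-8\Lambda t^2$ for all $s$. By (7), $\Delta(S)\ge0$ unless $|S|=\tau$, and this event has probability at most $m^2/\tau^2$. Therefore
$$\mathbb E\Delta(S)\ge-8\Lambda t^2m^2/\tau^2=-8k^2\Lambda m^2\ge-64kt .$$

The two bounds give $\Delta(0)\ge-152kt$. □

**Lemma 6.** *Let $x\in C$, $\ell\le\rho(x)/8000$, $u,y\in C\cap B(x,\ell)$ and $t=\|y-u\|$. If $v\in X^*$ satisfies $\|v\|\le\varepsilon$ and $\langle Au+v,y-u\rangle\ge0$, then*
$$\langle Ay+v,y-u\rangle\ge-160\,\varepsilon t\,\big(4t/\rho(x)\big)^{1/3}.$$

**Proof of Lemma 6.** We may assume that the left side is negative. By continuity, some $x'\in[u,y)$ satisfies $\langle Ax'+v,y-u\rangle=0$. Put $t'=\|y-x'\|\le t$. Then $|\langle Ax',y-x'\rangle|\le\varepsilon t'$.

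Lemma 4 gives $\rho(x)\le3\rho(x')+\ell$, so $\rho(x')\ge\rho(x)/4$. In particular, $t'\le2\ell\le\rho(x')/1000$. Since
$$\langle Ay+v,y-u\rangle=\frac t{t'}\langle Ay-Ax',y-x'\rangle,$$
the claim follows from Lemma 5 applied to $x'$ and $y$. □

We now analyse the local procedure.

**Lemma 7.** *For every input $(x,\ell)$, Algorithm 2 returns after at most*
$$K\Big(1+\frac{\|T_x\|\ell}{\varepsilon}+\frac{\ell^2}{r^2}\Big)$$
*evaluations of $A$ and convex subproblems.*

**Proof of Lemma 7.** On $E$, the operator $A$ has the Lipschitz constant $\Lambda=\|T_x\|+\frac\varepsilon r(1+\frac\ell r)$. Hence every $\lambda\le1/(2\Lambda)$ is accepted.

If the initial value $1/\mu_j$ is accepted at the start of stage $j$, the procedure returns, by (5). So a stage in which it does not return has $\mu_j<2\Lambda$, and there are finitely many such stages.

In such a stage, all step sizes exceed $1/(4\Lambda)$. The stage has at most $1+2^{11}\kappa\Lambda/\mu_j$ accepted steps and at most $\log_2(4\Lambda/\mu_j)$ halvings, so it costs at most $K\Lambda/\mu_j$. The final stage costs at most $K(1+\Lambda/\mu_j)$.

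Summing over $j$ gives $K(1+\Lambda/\mu_0)\le K(1+\Lambda\ell/\varepsilon)$, which implies the stated bound. □

**Lemma 8.** *There is $c>0$, depending only on $\kappa$, with the following property. If $\ell\le c\rho(x)$, then the output of Algorithm 2 satisfies $\|w\|\le\varepsilon$ or $\langle w,x-y\rangle\ge\frac12\ell\|w\|$.*

**Proof of Lemma 8.** Choose $c\le1/8000$ so small that

$$160\,(4c)^{1/3}\cdot44\kappa^2\,s^{4/3}\le\tfrac14(s^2+2^{-8})\qquad\text{for all }s\ge0. \tag{9}$$

*The extra-gradient inequality.* Consider an accepted pair $(\lambda,y)$ of stage $j$, with $z^+$ defined by the formula in Step 3. Apply Lemma 1 to $y$ with test point $z^+$, and to $z^+$ with test point $u\in E$. Add the two inequalities. Using (4) and
$$\lambda\langle Ay-Az,y-z^+\rangle\le\tfrac14\|y-z\|^2+\tfrac14\|y-z^+\|^2,$$
we get

$$\lambda\big[\langle Ay,y-u\rangle+\Phi_j(y)-\Phi_j(u)\big]\le D^{p_j}(u,z)-D^{p_j}(u,z^+)-\tfrac14\|y-z\|^2 . \tag{10}$$

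*Comparison points.* Let $Z\subset E$ be the convex hull of all the points $p_j$ and all accepted points $y$. By Lemma 7 there are finitely many of them. For every stage $j$ that is started, Lemma 2 provides $u_j\in Z$ such that

$$\langle Au_j+v_j,y-u_j\rangle\ge0\quad(y\in Z),\qquad\text{where } v_j=\nabla\Phi_j(u_j). \tag{11}$$

We prove by induction that

$$\|u_j-p_j\|\le a_j,\qquad \|p_{i+1}-p_i\|\le\tfrac98a_i\quad(i<j). \tag{12}$$

For $j=0$ this holds because $u_0\in E$. Assume it for $j$. For $i\le j$ we then have $\|p_j-p_i\|\le\frac97(a_i-a_j)$, and so $\|u_j-p_i\|\le2a_i$. By (4) and (5),
$$\|v_j\|\le2\kappa\sum_{i\le j}\mu_ia_i\le4\kappa\eta\le\varepsilon.$$

Let $y\in Z$ and write $\|y-u_j\|=sa_j$. Lemma 6, (11) and (9) give
$$\langle Ay+v_j,y-u_j\rangle\ge-160(4c)^{1/3}\varepsilon\,2^{-j}a_js^{4/3}\ge-\tfrac14\mu_ja_j^2(s^2+2^{-8}).$$
By (4), $\Phi_j(y)-\Phi_j(u_j)\ge\langle v_j,y-u_j\rangle+\frac12\mu_ja_j^2s^2$. Therefore

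$$\langle Ay,y-u_j\rangle+\Phi_j(y)-\Phi_j(u_j)\ge\frac{\mu_j}4\big(\|y-u_j\|^2-2^{-8}a_j^2\big)\qquad(y\in Z). \tag{13}$$

Suppose that stage $j$ is not the last one. Let $\Sigma\ge2^9\kappa/\mu_j$ be the sum of its accepted step sizes. Sum (10) over the stage with $u=u_j$, and use (13) and the convexity of $\|\cdot\|^2$:
$$\frac{\mu_j\Sigma}4\big(\|p_{j+1}-u_j\|^2-2^{-8}a_j^2\big)\le D^{p_j}(u_j,p_j)\le\frac\kappa2a_j^2 .$$
Hence $\|p_{j+1}-u_j\|^2\le2^{-7}a_j^2$, and so $\|p_{j+1}-p_j\|\le\frac98a_j$.

By (11) for $j+1$ and the convexity of $\Phi_{j+1}$,
$$\langle Au_{j+1},u_j-u_{j+1}\rangle+\Phi_{j+1}(u_j)-\Phi_{j+1}(u_{j+1})\ge0 .$$
Adding (13) with $y=u_{j+1}$ gives
$$2\kappa\mu_j\big(\|u_j-p_{j+1}\|^2-\|u_{j+1}-p_{j+1}\|^2\big)\ge-2^{-10}\mu_ja_j^2 .$$
Thus $\|u_{j+1}-p_{j+1}\|^2\le(2^{-7}+2^{-11})a_j^2\le a_{j+1}^2$. This completes the induction. In particular, (12) and (13) hold in every stage.

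*The output.* In the last stage $j$ we have $z=p_j$, $\lambda\mu_j\le1$ and $a_j\le\lambda\eta$. By (10) and (13),
$$\tfrac14\|y-p_j\|^2\le\big(\tfrac\kappa2+2^{-10}\big)a_j^2.$$
Hence $\|y-p_j\|\le2\kappa a_j$, and $\|y-p_i\|\le4\kappa a_i$ for $i\le j$. From the definition of $\xi$,
$$\|Ay+\xi\|\le\Big(\frac12+\kappa\Big)\frac{\|y-p_j\|}\lambda+\kappa\sum_{i\le j}\mu_i\|y-p_i\|\le3\kappa^2\eta+8\kappa^2\eta=\frac\varepsilon4 .$$
Since $w=(Ay+\xi)-\xi_B$, Lemma 3 gives
$$\langle w,x-y\rangle\ge\ell\big(\|\xi_B\|-\varepsilon/4\big)\ge\ell\big(\|w\|-\varepsilon/2\big).$$
If $\|w\|>\varepsilon$, the right side is at least $\frac12\ell\|w\|$. □

We can now prove the main theorem.

**Theorem 1.** *Let $X$ be smooth and 2-uniformly convex, and assume A1–A3. Put*
$$R=\max\{\|x_0-x^*\|,\ell_0\},\qquad L=\sup\{\|T_x\|:x\in C\cap B(x^*,\sqrt\kappa R)\}.$$
*Then Algorithm 1 stops with an $\varepsilon$-solution of (2). The number of evaluations of $A$, and of convex subproblems, is at most*

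$$K\left(1+\log\frac R{\ell_0}+\frac{LR}\varepsilon\Big(1+\frac Rd\Big)+\frac{R^2}{r^2}\right), \tag{14}$$

*where $K$ depends only on $\kappa$.*

**Proof of Theorem 1.** The number $L$ is finite by Lemma 4. Write $D=D^{x_0}$.

*Serious iterations.* By A2 and $w_n-Ay_n\in N_C(y_n)$, we have $\langle w_n,y_n-x^*\rangle\ge0$. In a serious iteration, the functional $\zeta=\ell_nw_n/(2\|w_n\|)$ therefore satisfies
$$\|\zeta\|=\ell_n/2,\qquad \langle\zeta,x_n-x^*\rangle\ge\ell_n^2/4.$$
Lemma 1 with $u=x^*$, together with (4), gives
$$D(x^*,x_n)-D(x^*,x_{n+1})\ge\frac{\ell_n^2}4-\frac{\ell_n}2\|x_{n+1}-x_n\|+\frac12\|x_{n+1}-x_n\|^2\ge\frac{\ell_n^2}8 .$$
Lemma 1 with $u=x_n$ gives $\|x_{n+1}-x_n\|\le\ell_n/2$.

Since $D(x^*,x_0)\le\kappa R^2/2$, all $x_n$ lie in $B(x^*,\sqrt\kappa R)$. Also, the sum of $\ell_n^2$ over the serious iterations is at most $4\kappa R^2$.

*All iterations.* A maximal run of non-serious iterations, possibly including the stopping one, begins with radius $\ell_0$ or with twice the radius of a serious iteration. Along the run the radius halves. Hence

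$$\sum_n\ell_n^2\le4\kappa R^2+\tfrac43\big(\ell_0^2+16\kappa R^2\big)\le27\kappa R^2 . \tag{15}$$

*The initial phase.* Consider the iterations up to and including the first non-serious one. For these, $\ell_n=2^n\ell_0\le KR$. By Lemma 7, their total cost is at most
$$K\big(1+\log(R/\ell_0)+LR/\varepsilon+R^2/r^2\big).$$

*Later iterations.* Let $n$ be a later iteration, and let $m<n$ be the last null iteration before it. Lemma 8 shows that $\ell_m>c\rho(x_m)$. The iterations strictly between $m$ and $n$ are serious, so $\ell_n\ge\ell_m/2$ and $\|x_n-x_m\|\le\ell_n$. By Lemma 4,
$$r\le\rho(x_n)\le3\rho(x_m)+\ell_n\le K\ell_n .$$
The definition of $\rho$ gives
$$\frac{\|T_{x_n}\|}{\varepsilon\rho(x_n)}\le\frac1{r^2}+\frac L{\varepsilon d}.$$
By Lemma 7, iteration $n$ therefore costs at most
$$K\ell_n^2\Big(\frac1{r^2}+\frac L{\varepsilon d}\Big).$$
Since $\ell_n\ge r/K$, inequality (15) shows that there are finitely many later iterations. Summing their costs with (15) proves (14). □

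Remark 1 turns (14) into explicit rates.

**Corollary 1.** *Let $X$ be smooth and 2-uniformly convex, let $A$ be pseudomonotone on $U$, and let (2) have a solution $x^*$. Suppose that $\|A'(x)-A'(y)\|\le M\|x-y\|^\nu$ on $U$, where $0<\nu\le1$. Define $R$ and $L$ as in Theorem 1, with $T_x=A'(x)$. Then Algorithm 1 finds an $\varepsilon$-solution after at most*
$$K\left(1+\log\frac R{\ell_0}+\frac{R^2}{d^2}+\frac{LR}\varepsilon\Big(1+\frac Rd\Big)+R^2\Big(\frac M\varepsilon\Big)^{2/(1+\nu)}\right)$$
*evaluations of $A$. For $\nu=1$ this is $O(1/\varepsilon)$ as $\varepsilon\to0$.*

If $A$ is merely Lipschitz, Remark 1(a) shows that the same algorithm attains the usual bound $O(\varepsilon^{-2})$.

## 4. Application

We return to the equilibrium problem (1). Let $g:U\times U\to\mathbb R$ satisfy $g(x,x)=0$, and let each $g(x,\cdot)$ be convex and differentiable. Put $Ax=\nabla_2g(x,x)$.

**Corollary 2.** *Let $X$ be smooth and 2-uniformly convex, and let $g$ be as above. Suppose that $g$ is pseudomonotone on $U$, that (1) has a solution, and that $A$ has a Lipschitz derivative on $U$. Then, after $O(1/\varepsilon)$ evaluations of $A$, Algorithm 1 outputs $y\in C$ with*
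$$g(y,u)\ge-\varepsilon\|u-y\|\qquad\text{for all }u\in C.$$

**Proof of Corollary 2.** Convexity gives $g(x,u)\ge\langle Ax,u-x\rangle$ on $U\times U$. If $\langle Ax,u-x\rangle\ge0$, then $g(x,u)\ge0$, and so $\langle Au,x-u\rangle\le g(u,x)\le0$. This proves A1.

If $x^*$ solves (1), then $\langle Au,x^*-u\rangle\le g(u,x^*)\le0$ for $u\in C$. This is A2.

Theorem 1 and Remark 1(b) now give, within the stated number of evaluations, $y\in C$ and $w\in Ay+N_C(y)$ with $\|w\|\le\varepsilon$. For $u\in C$,
$$g(y,u)\ge\langle Ay,u-y\rangle\ge\langle w,u-y\rangle\ge-\varepsilon\|u-y\|.\qquad\square$$

The smoothness hypothesis holds whenever $g$ has a Lipschitz second derivative. The corollary needs neither the joint weak continuity nor the Bregman–Lipschitz-type condition assumed in [4].

## 5. Worst-Case Examples

In this section, $C=H$ is an infinite-dimensional Hilbert space. A deterministic method evaluates $A$ at $N$ adaptively chosen points and then outputs a point $\hat x$.

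**Theorem 2.** *Let $N\ge1$ and $L,R>0$. For every deterministic method with $N$ evaluations, there are operators $A:H\to H$ of each of the following kinds.*

*(i) $A$ is affine, monotone and $L$-Lipschitz, has a zero of norm $R$, and*
$$\|A\hat x\|\ge\frac{LR}{2(N+1)}.$$

*(ii) $A$ is pseudomonotone and $L$-Lipschitz, has a zero of norm $R$, and*
$$\|A\hat x\|\ge\frac{LR}{3\sqrt{N+3}\,\log(N+3)}.$$

*(iii) $A$ and $A'$ are Lipschitz with an absolute constant, (3) holds for a zero $x^*$ of norm $1$, and*
$$\|A\hat x\|\ge\tfrac1{34}(N+1)^{-3/4}.$$

Part (i) is known [11,12]. We include it because its example is used in (iii).

Call $F:\mathbb R^n\to\mathbb R^n$ a *chain* if, for each $k$, the conditions $x_i=0$ for all $i\ge k$ imply $F_i(x)=0$ for all $i>k$.

**Lemma 9** (cf. [11,22]). *Let $F$ be a chain, $n>N$ and $\alpha,\beta>0$. For every deterministic method with $N$ evaluations, there is a linear isometry $V:\mathbb R^n\to H$ such that the output for*
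$$Ax=\alpha VF(V^*x/\beta)$$
*satisfies $(V^*\hat x)_i=0$ for all $i>N$.*

**Proof of Lemma 9.** We choose the columns $e_1,\dots,e_n$ of $V$ during the run. When the $k$-th query $q_k$ is announced, choose a unit vector $e_k$ orthogonal to $q_1,\dots,q_k$ and $e_1,\dots,e_{k-1}$. All later columns will also be orthogonal to $q_k$. Since $F$ is a chain, $Aq_k$ is determined by $e_1,\dots,e_k$, so the query can be answered. At the end, choose the remaining orthonormal columns orthogonal to all queries and to $\hat x$. □

Passing from $F$ to $A$ preserves monotonicity, pseudomonotonicity and condition (3). The following three examples prove Theorem 2.

**Example 1** (proof of (i)). Let $n=N+1$ and $F^0_i(x)=x_i-x_{i-1}$, with the convention $x_0=1$. This is an affine, monotone, 2-Lipschitz chain that vanishes at $\mathbf 1=(1,\dots,1)$. If $x_n=0$, then $\sum_iF^0_i(x)=-1$, so $\|F^0(x)\|\ge n^{-1/2}$. Apply Lemma 9 with $\beta=R/\sqrt n$ and $\alpha=L\beta/2$. □

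**Example 2** (proof of (ii)). Let $n=N+3$. Put $S_0=0$ and
$$S_i(x)=\sum_{j\le i}e^{-x_j},\qquad \pi_i=\min\{1,S_i\}-\min\{1,S_{i-1}\},\qquad \chi=\min\{1,(\log S_n)_+\}.$$
Since $\pi_1>0$, the map
$$F=-\chi\,\frac{\pi}{\|\pi\|}$$
is well defined and locally Lipschitz. It is a chain, because $x_k=0$ implies $S_k\ge1$. It vanishes exactly where $S_n\le1$, and in particular at $(\log n)\mathbf 1$. If three coordinates of $x$ vanish, then $S_n(x)\ge3>e$, so $\|F(x)\|=1$.

*$F$ is 3-Lipschitz.* At almost every point with $S_n>1$, there is $k$ with $S_{k-1}<1<S_k$. There the derivative of $\pi$ in direction $h$ has coordinates $-\pi_ih_i$ for $i<k$, coordinate $\sum_{i<k}\pi_ih_i$ at $k$, and zeros afterwards. Its norm is at most $\sqrt2\|\pi\|\|h\|$. Since $\chi$ is 1-Lipschitz, $\|F'\|\le1+\sqrt2$ almost everywhere.

*$F$ is pseudomonotone.* When $S_n(x)>1$, put $\theta_i(x)=\pi_i(x)e^{x_i}$. The vector $\theta(x)$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $0<\vartheta\le1$. Any two such vectors are comparable coordinatewise. The convex function
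$$\Psi_x(u)=\sum_i\theta_i(x)e^{-u_i}$$
satisfies $\Psi_x(x)=1$ and $\nabla\Psi_x(x)=-\pi(x)$.

Suppose that $\langle F(y),x-y\rangle>0$. Then $S_n(y)>1$, and $\Psi_y(x)>1$ by convexity. Hence $S_n(x)>1$ and $\Psi_x(x)<\Psi_y(x)$. This forces $\theta(x)\le\theta(y)$ and $\theta(x)\ne\theta(y)$, so $\Psi_x(y)<\Psi_y(y)=1$. Convexity now gives $\langle F(x),y-x\rangle<0$. This is the contrapositive of pseudomonotonicity.

Apply Lemma 9 with $\beta=R/(\sqrt n\log n)$ and $\alpha=L\beta/3$. □

**Example 3** (proof of (iii)). Let $n=N+1$ and $\delta=n^{-1/2}$, and put
$$\psi(s)=\frac{s^2(s-1)}{1+s^2},\qquad F_i(x)=F^0_i(x)+\delta\psi(x_i).$$
The map $F$ is a chain with $F(\mathbf 1)=0$. Since $F^0$ is monotone and $(s-1)\psi(s)\ge0$, we have $\langle F(x),x-\mathbf 1\rangle\ge0$ for all $x$.

Suppose that $x_n=0$. Let $j\ge0$ be the last index with $x_j\ge3/4$, and let $j+m$ be the first later index with $x_{j+m}\le1/4$. We have $\psi\le0$ on $(-\infty,1]$ and $\psi\le-1/68$ on $[1/4,3/4]$. Therefore
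$$\sqrt m\,\|F(x)\|\ge-\sum_{i=j+1}^{j+m}F_i(x)\ge\frac12+\frac{\delta(m-1)}{68}\ge\frac{1+\delta m}{68}\ge\frac{\sqrt{\delta m}}{34}.$$

Apply Lemma 9 with $\alpha=\beta=n^{-1/2}$. Then $\|A\hat x\|\ge n^{-3/4}/34$. The Lipschitz constants of $A$ and $A'$ are at most $2+\|\psi'\|_\infty$ and $\|\psi''\|_\infty$, both of which are finite. □

**Remark 2.** For $d=\infty$, both main terms of (14) are necessary under A1–A3. The operator in (i) satisfies A3 for every $r$ and forces the term $LR/\varepsilon$. The operator in (ii), taken with Lipschitz constant $\varepsilon/r$, satisfies A3 with $T_x=0$. It forces the term $R^2/r^2$ up to a factor $\log^2(R/r)$.

## 6. Conclusions

In smooth 2-uniformly convex spaces, a solvable variational inequality can be solved at the optimal monotone rate $O(1/\varepsilon)$ when its operator is pseudomonotone with Lipschitz derivative on a uniform neighbourhood of the feasible set. For deterministic methods this rate is impossible under Lipschitz continuity alone. It is also impossible if pseudomonotonicity is weakened to the Minty condition.

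We have not determined the optimal exponent for Hölder derivatives of order $0<\nu<1$. We also do not know whether the rate $O(1/\varepsilon)$ persists when pseudomonotonicity is assumed only on $C$. Our results bound the residual; they do not address convergence of the iterates or the additional fixed-point constraint of [4].
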